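# Minimax Decisions Under Arbitrary Incompleteness: The Optimal Exponent for Logarithmic Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker is shown a set of outcomes, called a message, that contains the true one, and does not know how this set was chosen. We ask how much work it takes to respond to that single message within $\varepsilon$ of minimax under logarithmic loss. The algorithm may sample from naive conditional distributions, and may list the messages containing an outcome together with their prior masses. It must output a sample from its prediction. If each outcome lies in at most $m$ messages, we achieve expected cost $2^{O(1/\varepsilon^2)}m^{O(1/\sqrt\varepsilon)}$, whatever the number of outcomes, the sizes of the messages and the marginal distribution. For small $\varepsilon$, the exponent of $m$ is optimal up to a constant factor, already on bipartite graphs.

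**Keywords:** Coarse data · Minimax decision making · Maximum entropy · Local computation

## 1 Introduction

Let an outcome $x$ be drawn from a known distribution $p$ on a finite set $\mathcal X$. A decision maker receives a message $y\ni x$ from a known family $\mathcal Y\subseteq2^{\mathcal X}$, announces a distribution $Q(\cdot\mid y)$, and loses $-\log Q(x\mid y)$. The coarsening mechanism that selects $y$ given $x$ is unknown, so $Q$ is judged by its expected loss under the worst mechanism.

The obvious response is *naive conditioning*, which restricts $p$ to $y$ and renormalizes. It is correct for data coarsened at random [10], but need not be minimax. In the Monty Hall puzzle, $p$ is uniform on three doors and $\mathcal Y=\{\{1,2\},\{2,3\}\}$. Naive conditioning gives door 2 probability $1/2$, while the minimax strategy gives it $1/3$. The right response to one message thus depends on the messages that were not sent.

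Minimax strategies were characterized in [14]. Exact algorithms are known for special message structures, such as partition matroids [13]. Van Ommen, Koolen and Grünwald [15] solve the case where $\mathcal Y$ is the edge set of a tree in time $O(|\mathcal X|\log|\mathcal X|)$. Like general convex optimization, these methods read the whole problem.

For the most familiar kind of coarse data, that is impossible. Suppose $x$ is a long record, and one of $m$ patterns of attributes is erased in a way that may depend on all of $x$. Then $\mathcal X$, $\mathcal Y$ and the individual messages can all be exponentially large. Naive conditioning may still be easy, for instance if $p$ is a hidden Markov model.

We show that near-minimax prediction reduces to naive conditioning, for every message structure. Suppose each outcome lies in at most $m$ messages, that we can list these with their masses under $p$, and that we can sample from naive conditionals. Then we can sample from a strategy within $\varepsilon$ of minimax at expected cost
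$$2^{O(1/\varepsilon^2)}\,m^{O(1/\sqrt\varepsilon)}.$$
Conversely, cost $m^{\Omega(1/\sqrt\varepsilon)}$ is necessary when $\varepsilon$ is small and $m$ is large in terms of $\varepsilon$. So at each fixed small accuracy the cost is polynomial in $m$, with best possible degree $\Theta(1/\sqrt\varepsilon)$.

Local algorithms for minimax inference were studied in [8, 9, 12], for the 0-1 loss of guessing a label. Here the loss is unbounded and the entire outcome is predicted. Our optimization problem is also a proportionally fair packing problem, for which there are distributed algorithms with polylogarithmically many rounds [7]. Simulating those by exploring whole neighbourhoods does not give a bound polynomial in $m$.

The closest algorithmic work concerns matchings. In a bipartite graph with $n$ vertices and maximum degree $m$, estimating the maximum matching size within $\gamma n$ requires $m^{\Omega(1/\gamma)}$ queries [2]. Cohen and Roghani [5] recently attained $m^{O(1/\gamma)}$, improving on [16], by sampling exactly and recursively from the iterates of a deterministic optimization method. We use the same principle. Our main contribution is an accelerated method for logarithmic loss that can be sampled in this way, with messages of any size. Our lower bound is a reduction from [2]. Through that reduction, our upper bound also yields the exponent of [5] for estimating the matching size, with an extra factor depending only on $\gamma$.

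Section 2 sets up the model. Section 3 gives a simple algorithm of cost $m^{O(1/\varepsilon)}$, Sect. 4 accelerates it, and Sect. 5 gives the lower bound. The appendix contains the proofs.

## 2 Preliminaries

A *decision problem of degree $m\ge2$* consists of a finite set $\mathcal X$, a strictly positive distribution $p$ on it, and a family $\mathcal Y$ of nonempty subsets such that each outcome lies in at least one and at most $m$ of them. For a vector $f$ on $\mathcal X$, write $\mathbf Ef=\sum_xp_xf_x$ and $f(y)=\sum_{x\in y}f_x$. Put $b_x=\sum_{y\ni x}p(y)$, and note that $\sum_yp(y)\le m$. Logarithms are natural, and all constants hidden by $O(\cdot)$ are absolute.

Call a vector $q>0$ *feasible* if $q(y)\le1$ for all $y$. Let $q^*$ maximize $\mathbf E\log q$ among feasible vectors. The optimality conditions provide multipliers $\lambda^*\ge0$ with
$$p_x=q^*_x\sum_{y\ni x}\lambda^*_y,\qquad q^*(y)=1\ \text{ whenever }\lambda_y^*>0.\tag{1}$$
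Summing over $x$ gives $\sum_y\lambda_y^*=1$. In the terminology of [14, 15], $q^*$ is the RCAR vector, and $P(x,y)=\lambda_y^*q_x^*$ for $x\in y$ is a mechanism of maximum conditional entropy. Every feasible $q$ satisfies
$$\mathbf E[q/q^*]=\sum_y\lambda^*_y\,q(y)\le1.\tag{2}$$

Define the *gap* $G(q)=\mathbf E\log(q^*/q)\ge0$. A strategy $Q$ has worst-case expected loss $-\mathbf E\log q$, where $q_x=\min_{y\ni x}Q(x\mid y)$, and this $q$ is feasible if the loss is finite. Conversely, every feasible $q$ admits a strategy with $Q(x\mid y)\ge q_x$ for all $x\in y$. So $Q$ is within $\varepsilon$ of minimax, or *$\varepsilon$-minimax*, exactly when it dominates in this sense a feasible vector of gap at most $\varepsilon$.

A small gap forces $q$ to be close to $q^*$. With $r=q^*/q$ and $d_M=\min(r,M)-1$,
$$\mathbf E(q-q^*)^2\le\mathbf Ed_3^2\le18\,G(q).\tag{3}$$
The first inequality holds pointwise, since $q,q^*\le1$. The second follows from (2) and $\log r-1+1/r=\int_1^r(s-1)s^{-2}ds\ge d_3^2/18$.

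An algorithm receives $m$, $\varepsilon$ and the observed message. It has two oracles:

- Given $y$, the first returns an independent sample $x\in y$ with probability $p_x/p(y)$.
- Given $x$, the second lists the messages $y\ni x$ with their masses $p(y)$.

The algorithm *plays* $Q$ if its output on input $y$ has distribution exactly $Q(\cdot\mid y)$. Its *cost* is the expected number of oracle calls, real arithmetic operations and draws of uniform or exponential random variables, maximized over inputs.

A *coin for* $z\in[0,1]$ is a procedure that shows heads with probability $z$, independently on each call. We use the following theorem of Huber [11]. Given $K>1$, $\eta\in(0,1)$ and a coin for an unknown $z$ with $Kz\le1-\eta$, one can simulate a coin for $Kz$ using at most $9.5K/\eta$ tosses on average.

We will represent vectors by coins. For $K\ge m$, a vector $q>0$ has a *$(K,\eta)$-representation of cost $C$* if $q(y)\le1-\eta$ for all $y$, and for each $x$ there is a coin for $q_xb_x/(Kp_x)$ of cost at most $C$.

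**Lemma 1.** *Given such a representation, there is a procedure $\mathrm{Sample}(y)$ of cost $O((C+m)K/\eta)$ that returns each $x\in y$ with probability $q_x$, and returns $\bot$ otherwise.*

Replacing $\bot$ by a naive sample from $y$ gives an algorithm that plays a $G(q)$-minimax strategy.

## 3 A Damped Flow and the Recursive Sampler

The algorithm of this section does not have the optimal exponent. It introduces the sampling method in a simple setting, and provides the starting point for Sect. 4.

### 3.1 The Flow

For a positive function $U$ of time, call $\partial U=\dot U/U$ its *rate*. Give each message a weight $\lambda_y$, and let
$$a_x=\sum_{y\ni x}\lambda_y,\qquad g_y=\sum_{x\in y}\frac{p_x}{a_x},\qquad\partial\lambda_y=\frac{g_y-1}{g_y+1},\qquad\lambda_y(0)=\frac{p(y)}m.\tag{4}$$
This is a continuous version of the Blahut–Arimoto iteration [1, 4], damped so that all rates lie in $[-1,1]$. In particular, the solution exists for all time. Put $A_x(t)=a_x(0)+\int_0^ta_x$.

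**Lemma 2.** *Let $0<\eta\le1/2$, $\kappa=(1+2\log m)/\eta$ and $\tau=\kappa+2\log m$. The vector $q_x=(1-\eta)\kappa p_x/A_x(\tau)$ satisfies $q(y)\le1-\eta$ for all $y$, and $\mathbf E[q^*/q]\le1+4\eta$.*

### 3.2 Algorithm

We never compute the flow, but only sample from it. A *lottery* is a finite family of positive, continuously differentiable weights $\mu_t(i)$. A *draw at time $t$* returns $i$ with probability proportional to $\mu_t(i)$.

A collection of lotteries is *$B$-closed*, for $B\ge1$, if every rate $\partial\mu_t(i)$ has an unbiased estimator with values in $[-B,B]$ that uses, on average, at most $B$ draws at time $t$ from the collection and $O(B)$ other work. Algorithm 1 draws from such a collection, using Poisson rejection as in [3].

---

**Algorithm 1:** Drawing from a lottery $\mu$ at time $t$

1. Draw $i$ from $\mu$ at time $0$.
2. Go through the points $s$ of a Poisson process of intensity $2B$ on $[0,t]$, in increasing order. At each point, compute an estimate $\xi$ of $\partial\mu_s(i)$, making the required draws at time $s$ recursively. With probability $(B-\xi)/(2B)$, start again from step 1.
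3. Return $i$.

---

**Lemma 3.** *If every lottery in a $B$-closed collection can be drawn at time $0$ at cost at most $C$, then Algorithm 1 returns an exact draw at time $t$, at cost $O(C+B)\,e^{4B^2t}$.*

Two rules suffice to verify closure.

**(R1)** The rate of a product or quotient is the sum or difference of the rates. The rate of a sum is the mean rate of a summand drawn from the lottery of summands.

**(R2)** If $0<U\le5$, then $O(1)$ expected draws from the two-weight lottery $(U,15)$ give a coin for $U/15$. Indeed, one draw is a coin for $z=U/(U+15)\le1/4$, Huber's theorem gives a coin for $2z$, and $U/15=\sum_{j\ge1}2^{-j}(2z)^j$. So choose $j$ with probability $2^{-j}$ and require $j$ heads from the $2z$-coin.

**Theorem 1.** *For $0<\varepsilon\le1$, there is an algorithm of cost $m^{O(1/\varepsilon)}$ that plays an $\varepsilon$-minimax strategy for logarithmic loss in every decision problem of degree $m$.*

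## 4 Acceleration

Our main result replaces $1/\varepsilon$ in the exponent by its square root.

**Theorem 2.** *For $0<\varepsilon\le1$, there is an algorithm of cost $2^{O(1/\varepsilon^2)}m^{O(1/\sqrt\varepsilon)}$ that, using the two oracles of Sect. 2, plays an $\varepsilon$-minimax strategy for logarithmic loss in every decision problem of degree $m$.*

Merely running a flow faster gains nothing, because the cost of sampling grows with the rates. We need a flow that converges sooner while all its rates stay bounded.

### 4.1 Mathematical Description of the Refinement Step

Algorithm 2 improves a feasible vector $q$ by trying perturbations $q_x(1+u_x)$. Write $\sigma_y=1-q(y)$ for the slack of $y$. A bar denotes a time average over $[0,\tau]$.

---

**Algorithm 2:** The refinement step

**Input:** $\delta>0$, $K\ge m$, and a feasible $q$ with $q_xb_x\le Kp_x$ for all $x$.

Set $\tau=\delta^{-1}\log(2K/\delta^3)+\delta^{-4}$ and $\omega_y=\delta^2p(y)/K$. In terms of state variables $W_y,Z_x,\rho_x$, define
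$$R_x=\frac{\rho_x}{4(1+\rho_x)},\qquad w_x=\frac{\delta-Z_x}{\delta+Z_x},\qquad u_x=R_xw_x,$$
$$N_y=\sigma_y+\sum_{x\in y}q_xR_x,\qquad e_y=\sum_{x\in y}q_xu_x-\sigma_y,\qquad\lambda_y=\frac{W_y}{N_y},$$
$$\alpha_x=\frac{q_x}{p_x}\sum_{y\ni x}\lambda_y,\qquad D_x^+=\frac{\delta^2}{\delta^2+Z_x},\qquad D_x^-=\frac{\alpha_xZ_x}{1+Z_x}.$$
Starting from $W_y=\omega_y$ and $Z_x=\rho_x=\delta$, follow until time $\tau$ the flow
$$\dot W_y=\lambda_ye_y+\omega_y,\qquad\dot Z_x=\delta^2\big[\alpha_x-(1+Z_x)(1-D_x^+)\big],\qquad\dot\rho_x=\frac{D_x^++D_x^-}\tau.$$

**Output:** $q'_x=q_x(1+v_x)$, where $v_x=\dfrac{\bar u_x-2\delta R_x(\tau)}{1+2\delta}$.

---

Message $y$ uses its wealth $W_y$ to bet that its constraint is violated, that is, that $e_y>0$. The stakes $\lambda_y$ set a price $\alpha_x$ for each outcome, which earns $u_x(1-\alpha_x)$ per unit time. The direction $w_x$ moves towards $1$ when the price is low and towards $-1$ when it is high. Betting, and the separation of magnitude from direction, are borrowed from parameter-free online learning [6].

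The acceleration comes from dividing by $N_y$. If the gap is of order $\delta^2$, then by (3) most outcomes need perturbations of order $\delta$ only. A nearly tight message made up of such outcomes can react to violations $1/\delta$ times more strongly than in (4), and still have a bounded rate. Some outcomes need larger perturbations, and we do not know which. So each outcome enlarges its own radius $R_x$, irreversibly, at a pace that its earnings pay for.

One step changes $q$ by a bounded factor, so we must also track the outcomes for which $q$ is far too small. Let $T(q)=\mathbf E(q^*/q-3)_+$.

**Lemma 4.** *There are absolute constants $\delta_0,\beta,c\in(0,1)$ and $C_0$ with the following property. For $\delta\le\delta_0$, Algorithm 2 is well defined, $q'(y)\le1-\delta^2/10$ for all $y$, and $\Gamma=G+\beta T$ satisfies*
$$\Gamma(q')\le(1-c)\Gamma(q)+C_0\delta^2.$$

### 4.2 Local Implementation of the Refinement Step

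Dropping subscripts, the rates of the state variables are
$$\partial W=\frac eN+\frac\omega W,\qquad\partial Z=\frac{\delta^2\alpha}Z-\frac{\delta^2(1+Z)}{\delta^2+Z},\qquad\partial\rho=\frac{D^+}{\tau\rho}+\frac{D^-}{\tau\rho}.\tag{5}$$
Prices may become very large. Nevertheless, all six fractions in (5) stay bounded by absolute constants, so Lemma 3 applies.

**Lemma 5.** *If $\delta\le\delta_0$ and $q$ has a $(K,\delta^2/10)$-representation of cost $C$, then $q'$ has a $(2K,\delta^2/10)$-representation of cost $(C+m)e^{O(\tau)}$.*

The algorithm of Theorem 2 starts from Lemma 2 with $\eta=1/2$. It then refines with geometrically decreasing $\delta$, until $\delta$ is of order $\sqrt\varepsilon$.

## 5 Optimality of the Exponent

We use Theorem 2 of Behnezhad, Roghani and Rubinstein [2]. Let $\gamma\le0.01$ and $\log^4n\le m\le n^\gamma$. Any randomized algorithm that approximates the maximum matching size within $\gamma n$, with probability at least $0.51$, in $n$-vertex bipartite graphs of maximum degree $m$ needs $m^{\Omega(1/\gamma)}$ adjacency list queries.

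**Theorem 3.** *There is an $\varepsilon_0>0$ such that, for each $0<\varepsilon\le\varepsilon_0$ and all $m$ sufficiently large in terms of $\varepsilon$, any algorithm that plays an $\varepsilon$-minimax strategy for logarithmic loss in every decision problem of degree $m$ has cost $m^{\Omega(1/\sqrt\varepsilon)}$. This holds even if $p$ is uniform and the messages are the edges and isolated vertices of a bipartite graph.*

## 6 Conclusion

Under logarithmic loss, a near-minimax response to a single message can be sampled with a number of naive conditionings that depends only on the accuracy $\varepsilon$ and the degree $m$. For small $\varepsilon$, the optimal exponent of $m$ is $\Theta(1/\sqrt\varepsilon)$, and messages of unbounded size need no larger order of exponent than edges do. The constants are far from practical, and we do not know whether the factor $2^{O(1/\varepsilon^2)}$ in Theorem 2 can be removed.

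## Appendix

*Proof (Lemma 1).* In one trial, draw $x$ naively from $y$, toss its coin, and on heads keep $x$ with probability $p(y)/b_x$. A trial yields each $x\in y$ with probability $q_x/K$, so its success is a coin for $q(y)/K$. Huber's theorem turns $O(K/\eta)$ trials into a coin for $q(y)$. On tails, return $\bot$. On heads, run fresh trials until one succeeds, and return its outcome. This takes $q(y)\cdot K/q(y)=K$ further trials on average. ∎

*Proof (Lemma 2).* For all $g>0$,
$$1-\frac1g\ \le\ 2\,\frac{g-1}{g+1}\ \le\ g-1.$$
Since $g_y\le p(y)/\lambda_y$, the weight $\lambda_y$ never exceeds $p(y)=m\lambda_y(0)$. The left inequality therefore gives $\int_0^\tau1/g_y\ge\tau-2\log m=\kappa$. As a function of $a$, the quantity $1/g_y$ is a multiple of a weighted harmonic mean, so it is increasing, concave and positively homogeneous. Hence $\sum_{x\in y}p_x/A_x(\tau)\le1/\kappa$, which is the first claim.

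We have $\sum_y\lambda_yg_y=1$, so the right inequality gives $\frac d{dt}\sum_y\lambda_y\le\frac12(1-\sum_y\lambda_y)$. Thus $\sum_y\lambda_y\le1$ at all times, and $\sum_xq_x^*a_x=\sum_y\lambda_yq^*(y)\le1$. Consequently
$$\mathbf E[q^*/q]\le\frac{1+\tau}{(1-\eta)\kappa}=\frac{1+\eta}{1-\eta}\le1+4\eta.\qquad∎$$

*Proof (Lemma 3).* Suppose first that the recursive calls return exact draws. An attempt that starts with $i$ is rejected at intensity $B-\partial\mu_s(i)$. It survives with probability $e^{-Bt}\mu_t(i)/\mu_0(i)$, so the output has the right law.

An attempt that reaches time $s$ succeeds with probability at least $e^{-2B(t-s)}$. So on average at most $e^{2B(t-s)}$ attempts reach time $s$. It follows that the call does $O(C+B)e^{2Bt}$ expected work of its own, and makes recursive calls at time $s$ with intensity at most $2B^2e^{2B(t-s)}$.

Now modify the algorithm so that the calls at recursion depth $j$ are answered by ideal exact draws. By induction, all shallower calls are then exact. Integrating over $t>s_1>\dots>s_k>0$ shows, for $k\le j$, that the expected number of calls at depth $k$ is at most
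$$e^{2Bt}(2B^2t)^k/k!.$$
The same integration shows that, for $k<j$, their own work totals at most $O(C+B)$ times this quantity.

The probability of reaching depth $j$ thus tends to $0$ as $j\to\infty$. Unless that depth is reached, the modified and the actual algorithm coincide. So the actual algorithm terminates almost surely with the right law. Summing over $k$ and applying Fatou's lemma bounds its cost by $O(C+B)e^{(2B+2B^2)t}$. ∎

*Proof (Theorem 1).* We construct a representation of the vector in Lemma 2. Since $\partial a_x\le1$, the difference $A_x-a_x$ is nondecreasing from $0$. Hence $\partial A_x=a_x/A_x\le1$. Consider these lotteries:

- for each $x$, the lotteries $(\lambda_y)_{y\ni x}$, $(a_x/A_x,15)$ and $(a_x(0)/A_x,15)$;
- for each $y$, the lottery with weight $p_x/a_x$ on each $x\in y$ and weight $1$ on $\bot$.

To estimate $\partial\lambda_y$, draw from the last lottery and report $-1$ for $\bot$ and $+1$ otherwise. Estimate $\partial A_x$ by (R2). All other rates follow by (R1), so the collection is $O(1)$-closed.

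At time $0$, the weights of the lotteries for $x$ are explicit, with $a_x(0)=b_x/m$. For $y$, repeat the following until it returns. With probability $1/(m+1)$, return $\bot$. Otherwise draw $x$ naively from $y$ and return it with probability $p(y)/b_x$. This has the right law and takes at most $m+1$ rounds on average.

Lemma 3 and (R2) now give a coin for $a_x(0)/(15A_x(\tau))$ at cost $m^{O(1/\eta)}$. This is a $(K,\eta)$-representation with $K=15(1-\eta)\kappa m$. Jensen's inequality gives $G(q)\le4\eta$. Take $\eta=\varepsilon/4$ and apply Lemma 1. ∎

*Proof (Lemma 4).* Take $\delta_0=10^{-3}$. Let $\varphi(z)=z-\log(1+z)=\int_0^z\frac s{1+s}\,ds$. For $z\ge0$ we will use
$$\frac{z^2}{2(1+z)}\le\varphi(z)\le\frac{z^2}2,\qquad\tfrac12\log^2(1+z)\le\varphi(z),\qquad sz\le\varphi(z)+s^2\ \ (0\le s\le\tfrac12).\tag{6}$$
The last inequality holds because $\max_z(sz-\varphi(z))=-s-\log(1-s)\le s^2$.

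*Step 1: the rates are bounded.* The quantities $\rho$, $R$ and $N$ are nondecreasing. As $\sigma_y+q(y)=1$, we have $\delta/5\le R(0)\le N\le1$. Also $|e|\le N$, so $\dot W\ge\omega-W$ and hence $W\ge\omega$. Thus $\partial W\le2$, which gives $\partial\lambda\le2$ and $\partial\alpha\le2$. Initially $\alpha\le5\delta$, because $q_xb_x\le Kp_x$.

The second fraction in $\partial Z$ is at most $1$. So $\psi=\delta^2\alpha/Z$ satisfies $\partial\psi\le3-\psi$. Since $\psi(0)\le1$, we get $\psi\le3$ at all times.

Next, $\partial D^-=\partial\alpha+\partial Z/(1+Z)\le5$. So $\chi=D^-/(\tau\rho)$ satisfies $\partial\chi\le5-\chi$. Since $\chi(0)\le1$, we get $\chi\le5$. Finally, $D^+/(\tau\rho)\le1/(\tau\delta)\le1$.

Thus $|e/N|\le1$, and the other five fractions in (5) lie in $(0,5]$. The vector field is smooth on the positive orthant, so these bounds also show that the solution exists on $[0,\tau]$.

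*Step 2: feasibility.* From $\psi\le3$ we get $1+w_x\le2\delta/Z_x\le6/(\delta\alpha_x)$. For $x\in y$ we also have $\alpha_x\ge q_x\lambda_y/p_x$ and $R_x\le1/4$. Therefore
$$\lambda_ye_y+W_y=\lambda_y\sum_{x\in y}q_xR_x(1+w_x)\le\frac{3p(y)}{2\delta}.$$
It follows that $\dot W_y\le2p(y)/\delta-W_y$. So $W_y\le2p(y)/\delta$, and
$$0\le\log(W_y/\omega_y)\le\log(2K/\delta^3)\le\delta\tau.$$
By (5), $e_y\le N_y\frac d{dt}\log(W_y/\omega_y)$. Integrating by parts and using $\dot N_y\ge0$ gives $\bar e_y\le\delta N_y(\tau)$. Hence
$$q'(y)-1=\sum_{x\in y}q_xv_x-\sigma_y=\frac{\bar e_y-2\delta N_y(\tau)}{1+2\delta}\le-\frac{\delta^2}{10}.$$
Moreover $|v_x|\le R_x(\tau)\le1/4$, so $q'$ is positive and feasible.

*Step 3: the earnings of one outcome.* Fix $x$, and write $\hat\rho=\rho(\tau)\ge\delta$ and $\Psi=\log(1+Z)$. The equation for $Z$ says that $\dot\Psi/\delta^2=\alpha/(1+Z)-1+D^+$, or equivalently
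$$1-\alpha=D^+-D^--\dot\Psi/\delta^2.\tag{7}$$
We have $\frac d{dt}\varphi(Z)\le\delta^2D^-\le\delta^2\tau\dot\rho$. Thus $\varphi(Z)\le\delta^2/2+\delta^2\tau(\hat\rho-\delta)\le\delta^2\tau\hat\rho$. By (6) and $\tau\ge\delta^{-4}$,
$$0\le\frac\Psi{\delta^2\tau}\le2\delta\sqrt{\hat\rho}\quad\text{on }[0,\tau].\tag{8}$$
Averaging (7) now gives
$$|1-\bar\alpha|\le\hat\rho-\delta+2\delta\sqrt{\hat\rho}\le2\hat\rho.\tag{9}$$

From the definitions,
$$(1-w)D^+\le2\delta,\qquad(1+w)D^-\le\frac{2\delta\alpha}{1+Z}\le2\delta\,(1+\dot\Psi/\delta^2).$$
Multiplying (7) by $w$ therefore yields
$$w(1-\alpha)\ge\tau\dot\rho-4\delta-\dot\Phi/\delta^2,\qquad\text{where}\quad\Phi=\int_0^Z\Big(\frac{\delta-z}{\delta+z}+2\delta\Big)\frac{dz}{1+z}.$$
Note that $|\Phi|\le2\Psi$. Multiply this inequality by $R$ and average over time. The three terms on the right contribute as follows.

- The first gives $(\varphi(\hat\rho)-\varphi(\delta))/4\ge\varphi(\hat\rho)/4-\delta\hat\rho$.
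- The second gives at least $-\delta\hat\rho$.
- For the third, monotonicity of $R$ and integration by parts give $|\int_0^\tau R\dot\Phi|\le2R(\tau)\max|\Phi|$. By (8) and $R(\tau)\le\sqrt{\hat\rho}/8$, its contribution is at least $-\delta\hat\rho$.

So $\bar u\ge\overline{\alpha u}+\varphi(\hat\rho)/4-3\delta\hat\rho$.

Next, $v\ge\bar u-4\delta R(\tau)\ge\bar u-\delta\hat\rho$, and $\log(1+v)\ge v-v^2$. By (6), we have $v^2\le R(\tau)^2\le\varphi(\hat\rho)/8$ and $4\delta\hat\rho\le\varphi(\hat\rho)/16+256\delta^2$. Together these give
$$\log(1+v)\ge\overline{\alpha u}+\varphi(\hat\rho)/16-256\delta^2.\tag{10}$$

*Step 4: comparison with other perturbations.* Call a vector $h$ *admissible* if $\sum_{x\in y}q_xh_x\le\sigma_y$ for all $y$. For such $h$,
$$\mathbf E[\alpha(u-h)]\ge\sum_y\lambda_ye_y=\sum_y(\dot W_y-\omega_y).$$
The time average of the right side is at least $-\sum_y\omega_y\ge-\delta^2$. Write $G,T$ for $G(q),T(q)$, and $G',T'$ for $G(q'),T(q')$. Then (10) gives
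$$G-G'=\mathbf E\log(1+v)\ge\mathbf E[\bar\alpha h]+\tfrac1{16}\mathbf E\varphi(\hat\rho)-257\delta^2.\tag{11}$$
With $r=q^*/q$, the vector $r-1$ is admissible. So is $sd_M$ for $0\le s\le1$, since $d_M\le r-1$ and $\sigma\ge0$.

*Step 5: the gap.* Let $M\ge3$. Checking $r\le M$ and $r>M$ separately shows that $d_M\ge1-1/r+d_M^2/(2M)$. By (2),
$$\mathbf Ed_M\ge\mathbf Ed_M^2/(2M)\ge0.\tag{12}$$
Put $s=1/(256M)$. By (9) and (6),
$$\bar\alpha sd_M\ge sd_M-2s\hat\rho|d_M|\ge sd_M-\varphi(\hat\rho)/16-64s^2d_M^2.$$
Taking $h=sd_M$ in (11) and using (12) gives $G-G'\ge\frac s2\mathbf Ed_M-257\delta^2$. Since $d_M\ge\log\min(r,M)\ge\log r-(r-3)_+/M$, we obtain
$$G'\le\Big(1-\frac s2\Big)G+\frac s{2M}T+257\delta^2.\tag{13}$$

*Step 6: the tail.* The constants in this step do not depend on $M$. Since $G'\ge0$, taking $h=0$ and $h=r-1$ in (11) bounds both $\mathbf E\varphi(\hat\rho)$ and $\mathbf E[\bar\alpha(r-1)]$ from above by $O(G+\delta^2)$. By (12), (9), (6) and (3),
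$$-\mathbf E[\bar\alpha d_3]\le2\mathbf E[\hat\rho|d_3|]\le8\mathbf E\varphi(\hat\rho)+\tfrac12\mathbf Ed_3^2=O(G+\delta^2).$$
As $(r-3)_+=(r-1)-d_3$, it follows that $\mathbf E[\bar\alpha(r-3)_+]=O(G+\delta^2)$.

Let $r'=r/(1+v)$, and distinguish two kinds of outcome.

- If $\bar\alpha\le1/640$, then $\hat\rho\ge1/4$ by (9), so $\varphi(\hat\rho)\ge1/40$. Since $\overline{\alpha u}\ge-\bar\alpha/4$, (10) gives $\log(1+v)\ge1/1280$. Hence $(r'-3)_+\le(1-c_1)(r-3)_+$ for an absolute $c_1>0$.
- Otherwise, use $r'\le4r/3$ to get $(r'-3)_+\le\frac43(r-3)_++\mathbf 1_{r>9/4}\le900\,\bar\alpha(r-3)_++d_3^2$.

Taking expectations and using (3), we find an absolute $C_1\ge1$ such that
$$T'\le(1-c_1)T+C_1(G+\delta^2).\tag{14}$$

Finally, fix $M=4C_1/c_1$ and $\beta=s/(4C_1)$. Adding $\beta$ times (14) to (13) gives
$$G'+\beta T'\le(1-s/4)G+(1-c_1/2)\beta T+258\delta^2.\qquad∎$$

*Proof (Lemma 5).* Consider these lotteries:

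- for each $y$, the summands of $N_y$, with weight $\sigma_y$ on $\bot$;
- for each $x$, the lottery $(\lambda_y)_{y\ni x}$;
- for each $x$, the pairs $(1,\rho_x)$, $(1,Z_x)$, $(\delta,Z_x)$ and $(\delta^2,Z_x)$;
- the pairs $(U,15)$, where $U$ is any of the five positive fractions in (5).

A draw from $(\delta,Z_x)$ gives a $\pm1$-valued estimator of $w_x$. To estimate $e_y/N_y$, draw a summand of $N_y$, and report $-1$ for $\bot$ or an estimate of $w_x$ for $x$. The other five fractions are estimated by (R2), which applies by Step 1 above. This handles the rates of the state variables.

Every weight in the list is built from state variables and time-independent quantities by boundedly many products, quotients and sums. The lottery of each sum that occurs is itself in the list. So by (R1), the collection is $O(1)$-closed.

For the draws at time $0$, let $R_0=\delta/(4+4\delta)$, so that $N_y(0)=R_0+(1-R_0)\sigma_y$. Each of the following loops takes at most $1/R_0$ rounds on average.

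- To draw a summand of $N_y$, call $\mathrm{Sample}(y)$ until its answer is accepted. Accept $\bot$ always, and an outcome with probability $R_0$.
- To toss a coin for $R_0/N_y(0)$, repeat the following. Return heads with probability $R_0$. Otherwise call $\mathrm{Sample}(y)$, and return tails if it gives $\bot$.
- To draw from $(\lambda_y)_{y\ni x}$, propose $y$ with probability $p(y)/b_x$ until the preceding coin accepts it.

The two-weight lotteries have explicit weights at time $0$, except those for $\psi$ and $\chi$. These two quantities are then known multiples, with factor at most $1$, of
$$\alpha_x(0)=\frac{\delta^2}{R_0}\cdot\frac{q_xb_x}{Kp_x}\cdot\sum_{y\ni x}\frac{p(y)}{b_x}\frac{R_0}{N_y(0)}.$$
We have a coin for each of the three factors, and hence for $\psi(0)$ and $\chi(0)$. A coin for $U$ gives a draw from $(U,15)$ by repetition: return the second item with probability $15/16$, and otherwise return the first if the coin shows heads.

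By Lemma 1, every initial draw thus costs $(C+m)(K/\delta)^{O(1)}$. Since $\tau\ge\log(K/\delta)$, Lemma 3 gives all draws up to time $\tau$ at cost $(C+m)e^{O(\tau)}$.

A draw from $(1,\rho_x)$ gives a $\{0,1/4\}$-valued estimator of $R_x$. Multiplying independent estimates of $R_x$ and $w_x$ at a uniformly random time estimates $\bar u_x$. We therefore have an unbiased estimator of $v_x$ with values in $[-1/4,1/4]$, and so a coin for $(1+v_x)/2$. Tossing it together with the coin of the given representation yields a coin for $q'_xb_x/(2Kp_x)$. Lemma 4 supplies the required slack. ∎

*Proof (Theorem 2).* Let $q^{(0)}$ be the vector of Lemma 2 with $\eta=1/2$. Then $\mathbf E[q^*/q^{(0)}]\le3$, so $\Gamma(q^{(0)})=O(1)$. By the proof of Theorem 1, it has a $(K_0,1/2)$-representation of cost $m^{O(1)}$, with $K_0=O(m\log m)$.

Obtain $q^{(i+1)}$ from $q^{(i)}$ by Algorithm 2, with $\delta_i=\delta_0(1-c/2)^{i/2}$ and $K_i=2^iK_0$. As the $\delta_i$ decrease, the hypotheses of Lemmas 4 and 5 hold at every step. Choose an absolute $C_2\ge2C_0/c$ with $\Gamma(q^{(0)})\le C_2\delta_0^2$. Lemma 4 gives $\Gamma(q^{(i)})\le C_2\delta_i^2$ by induction.

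Stop at the first $j$ with $C_2\delta_j^2\le\varepsilon$. Then $G(q^{(j)})\le\varepsilon$ and $j=O(\log(2/\varepsilon))$. Summing geometric series, the durations of the steps total
$$\sum_{i<j}\tau_i=O\big(\varepsilon^{-1/2}\log(m/\varepsilon)+\varepsilon^{-2}\big)=O\big(\varepsilon^{-1/2}\log m+\varepsilon^{-2}\big).$$
By Lemma 5, $q^{(j)}$ has a representation of cost $2^{O(1/\varepsilon^2)}m^{O(1/\sqrt\varepsilon)}$. Lemma 1 turns it into the required algorithm. ∎

*Proof (Theorem 3).* Take a bipartite graph with $n$ vertices, maximum degree $m$ and maximum matching size $\nu$. Let $p$ be uniform, and let the messages be the edges and the singletons of isolated vertices. We first show that
$$\nu=\sum_x\min(q^*_x,1-q_x^*).\tag{15}$$
Give the edge $y=\{x,x'\}$ weight $n\lambda_y^*\min(q_x^*,q_{x'}^*)$. By (1), this is a fractional matching. Let $z_x$ be $1$, $1/2$ or $0$ according as $q_x^*$ is below, equal to or above $1/2$. By feasibility of $q^*$, this is a fractional vertex cover.

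For any vector $f$, (1) gives $\sum_xf_x=n\sum_y\lambda_y^*\sum_{x\in y}q_x^*f_x$. For both $f=z$ and $f=\min(q^*,1-q^*)$, the inner sum equals $\min(q^*_x,q^*_{x'})$ on edges with $\lambda_y^*>0$, and vanishes on singletons. So the matching, the cover and the right side of (15) all have the same size. Weak duality and Kőnig's theorem give (15).

Now suppose that an algorithm of cost $C$ plays an $\varepsilon$-minimax strategy $Q$, and put $q_x=\min_{y\ni x}Q(x\mid y)$. By (3) and (15), $\mathbf E\min(q,1-q)$ is within $5\sqrt\varepsilon$ of $\nu/n$.

Sample $O(1/\varepsilon)$ vertices, and run the algorithm $O(\varepsilon^{-1}\log(m/\varepsilon))$ times on each message containing one of them. By Hoeffding's inequality, this estimates $\mathbf E\min(q,1-q)$ within $5\sqrt\varepsilon$ with probability at least $0.9$. Each oracle call is simulated by $O(m)$ adjacency list queries. Abort if the number of queries exceeds ten times the bound on its expectation.

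With probability at least $0.8$, we thus estimate $\nu$ within $10\sqrt\varepsilon\,n$, using $C\,(m/\varepsilon)^{O(1)}$ queries. Shifting the estimate makes the error one-sided and at most $\gamma n$, where $\gamma=20\sqrt\varepsilon$. For large $m$, the choice $n=\lceil m^{1/\gamma}\rceil$ satisfies the hypotheses of [2, Theorem 2]. Hence $C\,(m/\varepsilon)^{O(1)}\ge m^{\Omega(1/\sqrt\varepsilon)}$, which proves the claim when $\varepsilon_0$ is small enough and $m\ge1/\varepsilon$. ∎
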